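# How Many Answers Does It Take? Trading Queries For Responses When Verifying A Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent expert responses to the same query can reveal what a generative model does not know. But existing guarantees of this kind either assume exact calibration or pay for the size of the response space, so they say little about open-ended generation. We determine what can be verified from $n$ queries with $k$ responses each, when the property of interest (such as correctness) is an unknown set from a class of VC dimension $d$, chosen arbitrarily for every query. For each fixed $d\ge2$ and all $k>d$, the smallest error that can be certified without assumptions about the experts is
$$\sqrt{d/k}\;\,n^{-1/(2d)}$$
up to logarithmic factors, however large the response space is. For $k\le d$, no number of queries suffices in the worst case. The upper bound comes from a recursive score that peeks at some responses to shorten a list of possible errors, then checks the list with a pair test. We use our methods to bound hallucination in terms of a model's excess cross-entropy, and to verify the cheat-corrected bound of Johnson et al. (2024) from correct responses alone.

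## 1. Introduction

Before deploying a generative model, we would like evidence that it behaves like the experts it was trained to imitate. Suppose the query is "Write a schedule for this clinic". The experts know the clinic's constraints and produce one of a huge number of valid schedules. We may know what form such constraints take without knowing which ones hold, and each clinic has its own. If all we see is a few valid schedules per clinic, can we verify that the model's schedules are valid too?

With one response per query, distribution-free verification is impossible even for binary responses (Barber, 2020). Johnson et al. (2024) showed that a second response changes this. A model that is missing information can "cheat" by using one response to predict the other, and the amount of cheating bounds its error. They gave a finite-sample guarantee for binary responses, and a hallucination bound for arbitrary responses that assumes exact calibration. They also asked whether more than two responses would help, and left scaling to large models as future work.

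At the other extreme, roughly $d/r^2$ responses to a single query check a model to accuracy $r$ on every set in a class of VC dimension $d$ (Vapnik & Chervonenkis, 1971). Real datasets lie between these extremes. They have many queries, too few responses to check any one of them, and no exact repeats.

In this work, we find the exchange rate between queries and responses. Our contributions are:

- We prove matching upper and lower bounds, up to logarithms for each fixed $d$, on the number of queries needed to verify a model from $k>d$ responses per query (Theorem 3.1). The dependence on both failure probabilities is also optimal up to logarithms.
- We construct a score whose expectation is nonnegative for *every* expert distribution and at least one whenever the model is wrong (Theorem 3.2). Errors on different queries therefore cannot cancel.
- We show that the pair-based hallucination bound can fail completely under arbitrarily small miscalibration (Proposition 2.3). We then prove a replacement for $k>d$ with a nearly optimal tolerance (Theorem 4.1).
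- For models that are far from perfect, we show that $d+1$ responses per query suffice to verify the cheat-corrected hallucination bound itself (Theorem 4.2).

## 2. Auditing A Model Without The Answer Key

Let $\mathcal X$ be a countable set of queries and $\mathcal Y$ a finite set of responses. None of our bounds depend on their sizes. A *process* consists of a query distribution $p(X)$ and an expert distribution $p_x$ on $\mathcal Y$ for each $x$. The model's distribution is $q_x$.

We write $Pf$ for the integral of $f$ under $P$, and $P^k$ for the $k$-fold product. Throughout, $d\ge1$, $\bar d=\max\{d,2\}$, and $\alpha,\beta\in(0,1/8]$. The letters $c,C$ denote positive absolute constants that may change between uses.

### 2.1. Answer Keys Turn Hallucination Into A Distance

**Definition 2.1.** A **key class** for query $x$ is a nonempty family $\mathcal T_x$ of subsets of $\mathcal Y$ with VC dimension at most $d$. The model's **gap** is
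$$\operatorname{gap}(x)=\|p_x-q_x\|_{\mathcal T_x},\qquad \|P-q\|_{\mathcal T}=\max_{T\in\mathcal T}|P(T)-q(T)|.$$
A process **has answer keys** if the acceptable responses to each $x$ form a set $T_x\in\mathcal T_x$ with $p_x(T_x)=1$.

We call a response outside $T_x$ a hallucination. The model hallucinates on $x$ with probability at most $\operatorname{gap}(x)$. We never observe $T_x$, and we assume nothing about how it depends on $x$.

For example, if responses fall into disjoint meaning classes and one class is correct (Kuhn et al., 2023), then $d=1$. If correctness is a linear threshold of $m$ known features, then $d\le m+1$. If it is any known function of the response and $b$ hidden bits, then $d\le b$.

**Definition 2.2.** An **auditor** knows every $q_x$ and $\mathcal T_x$. It sees $n$ independent queries, each with $k$ independent expert responses, and decides whether the model passes. It **certifies radius $r$** if both of the following hold for every process:

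- If $\Pr[\operatorname{gap}(X)>r]>\beta$, the model passes with probability at most $\alpha$.
- If $p_x=q_x$ for all $x$, the model passes with probability at least $1-\alpha$.

Let $n^\star$ be the least $n$ for which such an auditor exists for all $\mathcal X$, $\mathcal Y$, models and key classes.

Responses that belong to exactly the same sets of $\mathcal T_x$ can be merged before auditing. A model thus need not match the experts' style in order to pass.

### 2.2. Nearly Calibrated Predictors Can Be Confidently Wrong

**Proposition 2.3.** *Let $k\le d$ and $\xi>0$. There are a key class $\mathcal T$, a distribution $q$, and a random pair $(P,T)$ with $T\in\mathcal T$, such that*
$$P(T)=1,\qquad q(T)\le\xi,\qquad \mathrm{KL}\big(\mathbb E P^k\,\big\|\,q^k\big)\le\xi .$$
*Consequently $n^\star=\infty$ for every $r<1$.*

(All proofs are in Appendix A.)

Take $k=d=2$, and consider the pair predictor $q\otimes q$ on queries it cannot tell apart. Its cross-entropy is within $\xi$ of the calibrated predictor's, and it never cheats, so it reports full confidence in every response. Yet it hallucinates with probability at least $1-\xi$. The case $k=d=1$ is the phenomenon found by Barber (2020).

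## 3. Queries And Responses Trade Off At A Sharp Rate

For $k>d$, define
$$\kappa=\frac{k}{k-d},\qquad L=\kappa\log\frac{\kappa}{r\beta}.$$
We always have $\kappa\le d+1$, and $\kappa\le2$ once $k\ge2d$. Our main result is the following.

**Theorem 3.1.** *If $k>d$ and $0<r\le\frac15\sqrt{d/k}$, then*
$$\left(\frac{c\,d}{kr^2}\right)^{\bar d}\frac{\log(1/\alpha)}{\beta^2}\;\le\; n^\star\;\le\;\left(\frac{C\,d\,L^3}{kr^2}\right)^{\bar d}\frac{\log(1/\alpha)}{\beta^2}.$$

Solving for $r$ gives the rate $\sqrt{d/k}\,n^{-1/(2\bar d)}$. The first factor is the classical uniform convergence rate, and the second is the benefit of having many unrelated queries. Ignoring logarithms, halving the radius takes four times as many responses per query, or $4^{\bar d}$ times as many queries. In particular, the rate is $n^{-1/4}$ exactly when $d\le2$.

The upper bound rests on a statement about a single query.

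**Theorem 3.2.** *Under the conditions of Theorem 3.1, let $M=(C_0dL^3/(kr^2))^{\bar d}$ for a sufficiently large absolute constant $C_0$. For every distribution $q$ and key class $\mathcal T$, there is a **score** $f:\mathcal Y^k\to\mathbb R$ such that*
$$P^kf\ \ge\ \mathbf 1\{\|P-q\|_{\mathcal T}>r\}\quad\text{for every distribution }P, \tag{1}$$
$$q^kf\le\beta/4,\qquad q^kf^2\le M,\qquad \max|f|\le M. \tag{2}$$

This plays the role of the binary score $(Y_1-\hat p)(Y_2-\hat p)$ of Johnson et al. Fix one such score for each pair $(q,\mathcal T)$, and let $f_x$ be the score for $(q_x,\mathcal T_x)$. We audit by betting that its mean is below $\beta$.

> **Algorithm 1: Audit from $k$ responses per query**
>
> **Input:** data $\{(x^{(i)},y^{(i)}_{1:k})\}_{i=1}^n$ with $n\ge576M\log(1/\alpha)/\beta^2$
>
> 1. Set $\theta:=\beta/(72M)$.
> 2. Set $W:=\prod_{i=1}^n\big(1+\theta\,[\beta-f_{x^{(i)}}(y^{(i)}_{1:k})]\big)$.
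> 3. **Pass** if $W\ge1/\alpha$.

Why does such a score exist? Every key can be assembled from small pieces, with about $\eta^{-d}$ possible pieces of model probability $\eta$. A pair test on two blocks of responses can check all pieces down to $\eta\approx kr^2/d$. Below that scale there are too many.

For the smaller pieces, we peek at a block and keep only the pieces that it hits. A peek fails to shorten the list only if it lands where many pieces overlap. That region has low model probability, so if the experts visit it often, a pair test on this *single* region exposes the model. Otherwise, the list shrinks enough to pay for the peek. After $d-1$ peeks, one last pair test finishes the job. In expectation, all of these terms are nonnegative combinations of squares.

The exponential dependence on $d$ remains even if we care only about hallucination.

**Proposition 3.3.** *Let $r\le1/5$. Restrict Definition 2.2 to processes with answer keys, and replace $\operatorname{gap}(X)$ by $q_X(\mathcal Y\setminus T_X)$. For every $k$, the worst-case number of queries needed is still at least*
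$$c\,(2r)^{-d}e^{-4kr}\log(1/\alpha)/\beta^2.$$

For $d\ge2$, small $r$ and $k\approx d/r$, this matches the upper bound of Theorem 3.1 up to logarithms.

## 4. Bounding Hallucination Without Exact Calibration

### 4.1. Models That Barely Cheat Are Nearly Experts

Suppose we train a model $\hat p(y_1,\dots,y_k\mid x)$ on $k$-tuples, and let $q_x$ be its first marginal. Its **cheating gain** is
$$\Gamma(x)=\mathrm{KL}\big(\hat p(\cdot\mid x)\,\|\,q_x^k\big)=\mathbb E_{\hat p}\sum_{j=1}^k\log\frac{\hat p(Y_j\mid Y_{<j},x)}{q_x(Y_j)},$$
which can be estimated from the model's own samples.

Let $\Phi$ be a grouping function such that $\Phi(x)$ determines $\hat p(\cdot\mid x)$ and $\mathcal T_x$. The calibrated predictor for this grouping is $\mu_x=\mathbb E[p_X^k\mid\Phi(X)=\Phi(x)]$. The model's excess cross-entropy relative to it is $\mathcal E(x)=\mathrm{KL}(\mu_x\,\|\,\hat p(\cdot\mid x))$.

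**Theorem 4.1.** *Take $k,r,M$ as in Theorem 3.2, and let $A$ be an event of positive probability determined by $\Phi(X)$. If*
$$\mathbb E[\mathcal E(X)+\Gamma(X)\mid A]\le\frac{\beta^2}{288M},$$
*then $\Pr[\operatorname{gap}(X)>r\mid A]\le\beta$. Moreover, the model passes Algorithm 1 with probability at least $1-\alpha$ on queries drawn conditionally on $A$. The first conclusion can fail if the right-hand side is raised to $\beta^2(Ckr^2/d)^{\bar d}$.*

For instance, the model could respond only when $\Gamma(x)$ is small. Under the hypothesis of the theorem, and given answer keys, its hallucination rate is then at most $r+\beta$. This decoding rule does not need to know the key class.

### 4.2. Held-Out Tuples Can Verify The Cheat-Corrected Bound

A useful model may know that it is far from the experts. Let $\hat p$ be a pair predictor with first marginal $q_x$. Johnson et al. define its confidence as
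$$C_{\rm cheat}(y\mid x)=\frac{q_x(y)}{\hat p(Y_2=y\mid Y_1=y,x)},$$
or zero if $q_x(y)=0$.

Consider a decoder that samples from $q_x$ and abstains unless the sample lies in a set $G_x$. We assume that $G_x$ is determined by the model's output and that $C_{\rm cheat}\le1$ on $G_x$. The decoder's true and claimed probabilities of hallucinating are
$$h=\mathbb E\,q_X(G_X\setminus T_X),\qquad \hat h=\mathbb E\sum_{y\in G_X}q_X(y)\big(1-C_{\rm cheat}(y\mid X)\big).$$
Johnson et al. prove $h\le\hat h$ under exact calibration. We can attain the same number with a bound that remains valid when calibration fails.

**Theorem 4.2.** *Let $0<\varepsilon\le1/2$, $k=d+1$ and $n\ge\varepsilon^{-Cd^3}\log(1/\alpha)$. There is a statistic $U$ such that $\Pr[h\le U]\ge1-\alpha$ for every process with answer keys. If $\hat p$ is calibrated on pairs, then also $\Pr[U\le\hat h+\varepsilon]\ge1-\alpha$.*

## 5. Related Work

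**Uncertainty from repeated responses.** The closest work is Johnson et al. (2024), whose pair score and cheating interpretation we build on. Ahdritz et al. (2024) extend pair calibration to $k$-tuples, with a post-hoc procedure whose sample complexity scales as $|\mathcal Y|^k$. Lee & Barber (2021) use repeated inputs for inference on a conditional mean, and Lee et al. (2023) use them to control the conditional miscoverage of a prediction set. Our guarantee holds simultaneously over a class of sets and does not depend on $|\mathcal Y|$.

**Testing many distributions.** Levi et al. (2013), Diakonikolas & Kane (2016), Aliakbarpour & Silwal (2019) and Garg et al. (2023) test collections of distributions or their averages in total variation, at a cost that grows with the domain. Bun et al. (2026) test a single distribution against a bounded class of distinguishers, which corresponds to auditing one query. Aiyer et al. (2026) study which metrics for generative models can be evaluated from samples.

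**Few examples per task.** Aliakbarpour et al. (2024) and Alon et al. (2024) show that a bounded number of examples per task can suffice for meta-learning. They select a hypothesis class using labeled examples. We compare distributions, and never observe a negative example.

**Sources of our techniques.** We use chaining (Dudley, 1978), double sampling (Vapnik & Chervonenkis, 1971), regularized kernel statistics (Harchaoui et al., 2007) and testing by betting (Waudby-Smith & Ramdas, 2024). Choosing covers under an adversarial measure is in the spirit of Chazelle & Welzl (1989), and our list-shortening step loosely resembles the container argument of Kleitman & Winston (1982). Proposition 2.3 uses the polynomial construction of Shamir (1979). The other lower bounds use the second-moment method (Ingster & Suslina, 2003).

## 6. Discussion

Repeated responses make it possible to verify a generative model on arbitrarily large response spaces, at a price set by the dimension of the hidden answer key. When that dimension is small, many queries with a few responses each are effective. When it is large, additional responses are worth far more than additional queries.

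Our results concern sample complexity and are worst-case over key classes. The score solves a finite convex program, which we do not claim is efficiently solvable. We leave open the logarithmic factor in Theorem 3.1, the exact exponent for hallucination alone when $k\ll d/r$, and the best exponent in Theorem 4.2.

## A. Proofs of Theoretical Results

### A.1. Standard Tools

Let $\mathcal T$ have VC dimension at most $d$, and let $q$ be any distribution on $\mathcal Y$.

**(F1) Sauer's lemma.** $\mathcal T$ has at most $(em/d)^d$ traces on any $m\ge d$ points.

**(F2) Covers** (Haussler, 1995). For $0<\eta\le1$, there is $\mathcal S\subseteq\mathcal T$ with $|\mathcal S|\le(C/\eta)^d$ such that every $T\in\mathcal T$ has $q(T\triangle S)\le\eta$ for some $S\in\mathcal S$. We call any family with this approximation property an $\eta$-cover under $q$.

**(F3) Nets** (Haussler & Welzl, 1987; Blumer et al., 1989). For $0<\eta\le1/2$, some set of at most $C(d/\eta)\log(1/\eta)$ points meets every $T\triangle T'$ with $T,T'\in\mathcal T$ and $q(T\triangle T')>\eta$. This is the $\varepsilon$-net theorem for the class of symmetric differences, whose VC dimension is $O(d)$.

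**(F4) Relative deviations** (see Boucheron et al., 2005, Theorem 5.1). Suppose $\mathcal R$ has at most $N$ traces on any $2k$ points, and let $\Lambda=\log(4N/\delta)$. With probability at least $1-2\delta$, the empirical measure $\hat P$ of $k$ draws from $q$ satisfies
$$|\hat P(R)-q(R)|\le2\sqrt{q(R)\Lambda/k}+4\Lambda/k\quad\text{for all }R\in\mathcal R.$$

**(F5) Divergences.** With $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$, we have $H^2\le\mathrm{KL}\le\chi^2$. The two error probabilities of any test between $\mu$ and $\nu$ sum to at least $\frac12e^{-\mathrm{KL}(\mu\|\nu)}$ (Bretagnolle & Huber, 1979).

### A.2. Pairs Can Check A Finite List

**Lemma A.1.** *Let $Q$ be a distribution on a finite set $\mathcal Z$, and let $h_1,\dots,h_N$ have variance at most $v>0$ under $Q$. There is a positive semidefinite kernel $K$ with*
$$Q^2K=0,\qquad Q^2K^2\le4Nv^2,\qquad K(z,z)\le2\sum_i(h_i(z)-Qh_i)^2,$$
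*such that $\Pi^2K\ge\max_i(\Pi h_i-Qh_i)^2$ for every distribution $\Pi$.*

*Proof.* Let $\phi=(h_i-Qh_i)_i$ and $\Sigma=Q[\phi\phi^\top]$. Set
$$K(z,z')=2\,\phi(z)^\top(I+\Sigma/v)^{-1}\phi(z').$$
The mean and diagonal bounds are immediate. If $\sigma_j$ are the eigenvalues of $\Sigma$, then
$$Q^2K^2=4\sum_j\frac{\sigma_j^2}{(1+\sigma_j/v)^2}\le4Nv^2.$$
Finally, for $w=\Pi\phi$, Cauchy–Schwarz gives
$$w_i^2\le(1+\Sigma_{ii}/v)\,w^\top(I+\Sigma/v)^{-1}w\le\Pi^2K.\qquad\square$$

We will also use $|K(z,z')|\le\frac12(K(z,z)+K(z',z'))$. For an empty list, we take $K=0$.

### A.3. Peeking Shortens The List

For a list $\mathcal L$ of subsets of $\mathcal Z$, let $\mathcal L(z)$ be the sublist of those containing $z$.

**Lemma A.2.** *Let $\gamma,u\in(0,1]$, and suppose $Q(A)\le\gamma^2u$ for all $A\in\mathcal L$. For each $j\ge2$ there is $F_j^{\mathcal L}:\mathcal Z^j\to\mathbb R$ with $Q^jF_j^{\mathcal L}=0$ such that:*

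1. *For every distribution $\Pi$ we have $\Pi^jF_j^{\mathcal L}\ge0$. If $\Pi(A)\ge4\gamma$ for some $A\in\mathcal L$, then $\Pi^jF_j^{\mathcal L}\ge1$.*
2. $|F_j^{\mathcal L}|\le(j-1)\gamma^{-j}+4u^{j-1}|\mathcal L|/\gamma$.
3. $\|F_j^{\mathcal L}\|_{L^2(Q^j)}\le(j-1)\gamma^{1-j}+2u^{j/2}|\mathcal L|^{1/2}$.

*Proof.* Define the crowded region
$$B=\{z:|\mathcal L(z)|>\gamma u|\mathcal L|\}.$$
Since
$$\mathbb E_{z\sim Q}|\mathcal L(z)|\le\gamma^2u|\mathcal L|, \tag{3}$$
Markov's inequality gives $Q(B)\le\gamma$. Let $b=\mathbf 1_B-Q(B)$, so that $|b|\le1$ and $Qb^2\le\gamma$.

Let $K$ be the kernel of Lemma A.1 for the functions $\mathbf 1_{A\setminus B}$, $A\in\mathcal L$, with $v=\gamma^2u$. Define
$$F_2^{\mathcal L}=\gamma^{-2}b(z_1)b(z_2)+\gamma^{-2}K(z_1,z_2),$$
$$F_j^{\mathcal L}=\gamma^{-2}b(z_1)b(z_2)+\gamma^{-1}\mathbf 1\{z_1\notin B\}\,F_{j-1}^{\mathcal L(z_1)}(z_2,\dots,z_j)\qquad(j\ge3).$$
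We argue by induction on $j$, for all lists simultaneously. Both terms have mean zero under $Q^j$ and nonnegative mean under every $\Pi^j$.

*Property 1.* Suppose $\Pi(A)\ge4\gamma$. If $\Pi(B)\ge2\gamma$, the first term has mean $\gamma^{-2}(\Pi(B)-Q(B))^2\ge1$.

Otherwise $\Pi(A\setminus B)\ge2\gamma$. For $j=2$, the second term then has mean at least $\gamma^{-2}(2\gamma-\gamma^2u)^2\ge1$. For $j\ge3$, every $z_1\in A\setminus B$ has $A\in\mathcal L(z_1)$. By induction, the second term has mean at least $\gamma^{-1}\Pi(A\setminus B)\ge1$.

*Property 2.* No point lies in more than $\gamma u|\mathcal L|$ of the sets $A\setminus B$. Hence
$$K(z,z)\le2(\gamma u+\gamma^4u^2)|\mathcal L|\le4\gamma u|\mathcal L|,$$
which proves the case $j=2$. For $j\ge3$, we have $|\mathcal L(z_1)|\le\gamma u|\mathcal L|$ outside $B$, so
$$|F_j^{\mathcal L}|\le\gamma^{-2}+\gamma^{-1}\big[(j-2)\gamma^{1-j}+4u^{j-1}|\mathcal L|\big].$$
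This implies the claim because $\gamma^{-2}\le\gamma^{-j}$.

*Property 3.* The first term has norm at most $\gamma^{-1}$. For $j=2$, the second has norm at most $2u|\mathcal L|^{1/2}$ by Lemma A.1. For $j\ge3$, apply the inductive bound conditionally on $z_1$, then Minkowski's inequality and (3). The second term has norm at most
$$\gamma^{-1}\big[(j-2)\gamma^{2-j}+2u^{(j-1)/2}(\gamma^2u|\mathcal L|)^{1/2}\big].$$
Adding $\gamma^{-1}\le\gamma^{1-j}$ finishes the proof. $\square$

### A.4. Model Samples Rarely Share A Small Remainder

**Lemma A.3.** *Let $d<t\le2d$ and $0<\eta\le1/2$, and let $\mathcal S$ be an $\eta$-cover of $\mathcal T$ under $q$. There is a map $S:\mathcal T\to\mathcal S$ with $q(T\triangle S(T))\le2\eta$ for all $T$, such that*
$$E=\bigcup_{T\in\mathcal T}(T\triangle S(T))^t\subseteq\mathcal Y^t\quad\text{satisfies}\quad q^t(E)\le(C\log(1/\eta))^d\,\eta^{t-d}.$$

*Proof.* Take a net $V$ from (F3). For each trace of $\mathcal T$ on $V$, choose one set with that trace and a member of $\mathcal S$ within distance $\eta$ of it. Assign this member to every $T$ with that trace. Sets with equal traces are within distance $\eta$ of each other, so $q(T\triangle S(T))\le2\eta$. Call $T\triangle S(T)$ a remainder.

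Draw $t+m$ independent points from $q$, where $m=\lceil t/\eta\rceil$. If the first $t$ form a tuple in $E$, fix a remainder containing them. The expected number of the other points in this remainder is at most $2\eta m\le3t$. By Markov's inequality, with probability at least $q^t(E)/2$, some remainder contains the first $t$ points and at most $7t$ points overall.

We now bound this probability from above by fixing the sample and permuting it uniformly at random. The trace of a remainder on the sample is determined by the trace of $T$ on the sample together with $V$. By (F1), there are at most $(C\log(1/\eta)/\eta)^d$ such traces. A trace with at most $7t$ sample points contains the first $t$ with probability at most $(7t/(t+m))^t\le(7\eta)^t$. A union bound and $t\le2d$ give the result. $\square$

### A.5. Construction of the Score (Theorem 3.2)

**Step 1: It suffices to bound $|f|$ on average.** The functions that satisfy (1), $q^kf\le\beta/4$ and $q^kf^2\le M$ form a convex set $\mathcal F$. The map $(f,\rho)\mapsto\rho|f|$ is continuous, convex in $f$, and linear in the distribution $\rho$ on $\mathcal Y^k$. Since $\rho$ ranges over a compact simplex, the minimax theorem (Sion, 1958) gives
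$$\inf_{f\in\mathcal F}\max|f|=\sup_\rho\inf_{f\in\mathcal F}\rho|f|.$$
We may therefore fix $\rho$ and find $f\in\mathcal F$ with $\rho|f|\le M/2$.

Say that a function $g$ *detects* a condition on $P$ if $P^kg\ge0$ for all $P$, and $P^kg\ge1$ whenever the condition holds. Its *bias* is $q^kg$, and its *cost* is $\max\{q^kg^2,\rho|g|\}$.

**Step 2: Blocks and scales.** Split the responses into $t=\min\{k,2d\}$ blocks $z_1,\dots,z_t$ of size $s=\lfloor k/t\rfloor$, leaving any extra responses unassigned. Then
$$t\ge d+1,\qquad \frac{k}{4d}\le s\le\frac kd,\qquad\frac{t}{t-d}\le2\kappa.$$
Write $Q=q^s$. For an absolute constant $A_0\ge1$ to be chosen in Step 5, set
$$\varepsilon=\frac{r}{A_0L},\qquad\gamma=s\varepsilon,\qquad\lambda=s\varepsilon^2,\qquad \ell=\kappa\log\frac{\kappa}{\varepsilon\beta}.$$
Note that $\lambda<1$ and $\gamma^2=s\lambda\ge\lambda$. The constants in Steps 2–4 do not depend on $A_0$. We will use the following fact twice:
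$$\gamma\le\tfrac18\text{ and }P(R)\ge8\varepsilon\quad\Longrightarrow\quad P^s(\text{block meets }R)\ge1-e^{-8\gamma}\ge4\gamma. \tag{4}$$

Let $\nu$ be the average of the first $2s$ one-coordinate marginals of $\rho$. For each $i\ge0$, take a $2^{-i}$-cover $\mathcal S_i$ from (F2) under $(q+\nu)/2$, with $\mathcal S_0$ a singleton. For $i\ge1$, give each $S\in\mathcal S_i$ a nearest parent $S'\in\mathcal S_{i-1}$.

Let $\mathcal R_i$ list the sets $S\setminus S'$ and $S'\setminus S$, and let $\mathcal R_0=\mathcal S_0$. With $\eta_i=2^{2-i}$, we have
$$|\mathcal R_i|\le(C/\eta_i)^d,\qquad q(R),\nu(R)\le\eta_i\quad(R\in\mathcal R_i).$$
Writing $\Delta=P-q$ and following parents, every $S\in\mathcal S_J$ satisfies
$$|\Delta(S)|\le2\sum_{i=0}^J\max_{R\in\mathcal R_i}|\Delta(R)|. \tag{5}$$

**Step 3: One detector per scale.** We claim that if $\eta_i\ge\lambda$ or $\gamma\le1/8$, then the condition $\max_{R\in\mathcal R_i}|\Delta(R)|\ge8\varepsilon$ has a detector $f_i$ with bias zero and cost at most $(C/\lambda)^{\bar d}$.

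Write $\eta=\eta_i$, $N=|\mathcal R_i|$ and $u=\eta/\lambda$, so that $s\eta=\gamma^2u$. Let $n_R(z)$ count the entries of a block $z$ that lie in $R$. By the choice of $\nu$,
$$\mathbb E_\rho[n_R(z_1)+n_R(z_2)]\le2s\eta. \tag{6}$$

*(a) Suppose $\eta\ge\lambda$, or $d=1$ and $\gamma\le1/8$.* Let $m=\max\{1,\sqrt{s\eta}\}$. In either situation $\gamma\le m$. Let $h_R$ be $n_R-sq(R)$ clipped to $[-5m,5m]$. Then $Qh_R^2\le s\eta$.

We also have $\mathbb E_\rho h_R(z_j)^2\le25s\eta$ for $j=1,2$. This is immediate if $s\eta\ge1$. Otherwise it follows from $h_R^2\le5(n_R+s\eta)$ and (6).

The mean $P^sh_R$ is a nondecreasing function of $a=P(R)$. Viewing $h_R$ as a function of the count, the derivative of this mean is
$$s\,\mathbb E[h_R(Z+1)-h_R(Z)],\qquad Z\sim\mathrm{Bin}(s-1,a).$$
If $|a-q(R)|\le\varepsilon$, then
$$|\mathbb EZ-sq(R)|\le\gamma+1\le2m,\qquad \operatorname{Var}Z\le s\eta+\gamma\le2m^2.$$
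By Chebyshev's inequality, $|Z-sq(R)|\le4m$ with probability at least $1/2$. On that event the increment is one, so the derivative is at least $s/2$. Consequently,
$$|\Delta(R)|\ge\varepsilon\quad\Longrightarrow\quad|P^sh_R-Qh_R|\ge\gamma/2.$$

Apply Lemma A.1 to the functions $h_R$ with $v=s\eta$, and set $f_i=4\gamma^{-2}K(z_1,z_2)$. This is a detector with bias zero, $q^kf_i^2\le64Nu^2$ and $\rho|f_i|\le CNu$.

For $\lambda\le\eta\le4$, its cost is at most $C^d\eta^{2-d}\lambda^{-2}\le(C/\lambda)^{\bar d}$. For $d=1$ and $\eta<\lambda$, its cost is at most $C/\lambda$.

*(b) Suppose $d\ge2$, $\eta<\lambda$ and $\gamma\le1/8$.* Let $\mathcal L$ list the events "the block meets $R$" for $R\in\mathcal R_i$. Each has $Q$-probability at most $\gamma^2u$, and $u<1$. Using Lemma A.2, define
$$f_i=\gamma^{-1}F_d^{\mathcal L(z_1)}(z_2,\dots,z_{d+1}).$$
Since $q(R)<\lambda\le\varepsilon$, the condition $|\Delta(R)|\ge8\varepsilon$ forces $P(R)\ge8\varepsilon$. By (4), the event for $R$ then belongs to $\mathcal L(z_1)$ with probability at least $4\gamma$. Property 1 now shows that $f_i$ is a detector, and its bias is zero.

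Property 3 and (3) give
$$\|f_i\|_{L^2(q^k)}\le d\gamma^{-d}+2u^{(d+1)/2}\sqrt N.$$
By (6), $\mathbb E_\rho|\mathcal L(z_1)|\le2N\gamma^2u$, so property 2 gives
$$\rho|f_i|\le d\gamma^{-d-1}+8Nu^d.$$
The cost is therefore at most $2d^2\gamma^{-2d}+8Nu^d$. Since $\gamma^2\ge\lambda$ and $Nu^d\le(C/\eta)^d(\eta/\lambda)^d$, this is at most $(C/\lambda)^d$, however small $\eta$ is. This proves the claim.

**Step 4: The remainder.** We find a level $J$ with $J+2\le C\ell$, such that Step 3 applies to every $i\le J$. We also find a function $f_\infty$, with bias at most $\beta/4$ and cost at most $(C/\lambda)^{\bar d}$, that detects the condition
$$\max_{T\in\mathcal T}\ \min_{S\in\mathcal S_J}|\Delta(T)-\Delta(S)|>C\varepsilon\ell. \tag{7}$$

*Case $\gamma\le1/8$.* Apply Lemma A.3 to $\mathcal S_J$ with $\eta=\eta_J$. Choose $J$ so that $\eta_J\le\varepsilon$ and $q^t(E)\le\varepsilon^t\beta/4$.

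To see how large $J$ must be, put $x=\log(1/\eta_J)$ and take $t$-th roots in Lemma A.3. It suffices that $Cxe^{-x/(2\kappa)}\le\varepsilon\beta/4$. Since $x\le4\kappa e^{x/(4\kappa)}$, this holds once
$$x\ge4\kappa\log\frac{16C\kappa}{\varepsilon\beta}.$$
We may thus take $J+2\le C\ell$.

Let $E'$ be the event that one can pick an entry from each of the $t$ blocks to form a tuple in $E$. Set $f_\infty=\gamma^{-t}\mathbf 1_{E'}$. Its bias is at most $\gamma^{-t}s^tq^t(E)\le\beta/4$. Because it is nonnegative with bias below one, its cost is at most its maximum, which is at most $\gamma^{-2d}\le\lambda^{-d}$.

If some remainder has $P$-probability at least $8\varepsilon$, then (4) gives $P^kf_\infty\ge1$. Otherwise every $T$ satisfies
$$|\Delta(T)-\Delta(S(T))|\le8\varepsilon+2\eta_J\le10\varepsilon.$$
So $f_\infty$ detects (7).

*Case $\gamma>1/8$.* Let $J$ be the last index with $\eta_J\ge\lambda$. Then $\eta_J<2\lambda$, and $J+2\le C\ell$ because $\lambda\ge\varepsilon^2$. Let
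$$\mathcal R=\{T\setminus T':T,T'\in\mathcal T,\ q(T\setminus T')\le2\lambda\}.$$
This class has at most $(2ek/d)^{2d}$ traces on $2k$ points, and $k/d\le4s\le4/\varepsilon^2$. Thus (F4) applies with $\delta=\beta/16$ and $\Lambda\le Cd\ell$.

Since $d/k\le1/s<8\varepsilon$, the deviation in (F4) is at most a threshold $\tau=C\varepsilon\ell$, which we take to be at least $33\varepsilon$. With $\hat P$ the empirical measure of the $k$ responses, set
$$f_\infty=2\cdot\mathbf 1\Big\{\max_{R\in\mathcal R}|\hat P(R)-q(R)|>\tau\Big\}.$$
Its bias is at most $\beta/4$ and its cost is at most $4$.

Suppose some $R\in\mathcal R$ has $x=|\Delta(R)|\ge2\tau$. Under $P^k$,
$$\operatorname{Var}\hat P(R)\le(2\lambda+x)/s\le2\varepsilon^2+8\varepsilon x\le x^2/8.$$
Chebyshev's inequality gives $|\hat P(R)-P(R)|<x/2$ with probability at least $1/2$, so $P^kf_\infty\ge1$.

If there is no such $R$, take any $T$ and a nearest $S\in\mathcal S_J$. Both $T\setminus S$ and $S\setminus T$ lie in $\mathcal R$, so $|\Delta(T)-\Delta(S)|\le4\tau$. Again $f_\infty$ detects (7).

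**Step 5: Summing.** Let $f=f_\infty+\sum_{i=0}^Jf_i$. By (5) and (7), it detects $\|P-q\|_{\mathcal T}>C_1\varepsilon\ell$ for an absolute constant $C_1$. Its bias is at most $\beta/4$.

Because $\kappa\le L$ and $\kappa\log L\le2L$,
$$\ell=L+\kappa\log(A_0L)\le(3+\log A_0)L.$$
Choose $A_0$ with $C_1(3+\log A_0)\le A_0$. Then $C_1\varepsilon\ell\le r$, which gives (1).

Finally, using $\bar d\ge2$ and $s\ge k/(4d)$, the cost of $f$ is at most
$$(J+2)^2\left(\frac C\lambda\right)^{\bar d}\le\left(\frac{CL}{\lambda}\right)^{\bar d}\le\left(\frac{CdL^3}{kr^2}\right)^{\bar d}.$$
This is at most $M/2$ when $C_0$ is large enough, and Step 1 completes the proof. $\square$

### A.6. From Scores To Audits (Theorems 3.1 and 4.1)

Write $F=f_X(Y_{1:k})$ for the score of one example. Since $M\ge1$, we have $|\theta(\beta-F)|\le1/2$.

*Wrong models fail.* By (1), $\mathbb EF\ge\Pr[\operatorname{gap}(X)>r]$. If this probability exceeds $\beta$, then $\mathbb EW\le1$. Markov's inequality gives $\Pr[W\ge1/\alpha]\le\alpha$.

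*Correct models pass.* Suppose that
$$\mathbb EF\le\beta/2,\qquad\mathbb EF^2\le4M, \tag{8}$$
which holds by (2) when $p_x=q_x$ for all $x$. Then $\mathbb E(\beta-F)^2\le9M$. For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$, so
$$\mathbb E\frac1{1+\theta(\beta-F)}\le1-\frac{\theta\beta}2+18\theta^2M=1-\frac{\beta^2}{288M}.$$
Markov's inequality for $1/W$ gives
$$\Pr[W<1/\alpha]\le\alpha^{-1}e^{-n\beta^2/(288M)}\le\alpha.$$
This proves the upper bound in Theorem 3.1.

*Approximate calibration.* For Theorem 4.1, take all expectations conditionally on $A$. By (F5) and the triangle inequality for $H$,
$$\delta:=\mathbb EH^2(\mu_X,q_X^k)\le2\,\mathbb E[\mathcal E(X)+\Gamma(X)]\le\frac{\beta^2}{144M}.$$
Because $\Phi(X)$ determines $f_X$ and $A$, we have $\mathbb EF=\mathbb E[\mu_Xf_X]$, and likewise for $F^2$.

For nonnegative numbers $a,b$,
$$a-b=2\sqrt b(\sqrt a-\sqrt b)+(\sqrt a-\sqrt b)^2,\qquad a\le2b+2(\sqrt a-\sqrt b)^2.$$
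Apply these pointwise to $\mu_X$ and $q_X^k$. Cauchy–Schwarz and (2) yield
$$\mathbb EF\le\beta/4+2\sqrt{M\delta}+M\delta\le\beta/2,\qquad \mathbb EF^2\le2M+2M^2\delta\le4M.$$
This is (8), so the model passes with probability at least $1-\alpha$. By (1), we also have $\Pr[\operatorname{gap}(X)>r\mid A]\le\beta$. The last claim of Theorem 4.1 is proved in the next subsection. $\square$

### A.7. Lower Bounds

**Lemma A.4.** *Fix $q$ and $\mathcal T$, and let $P$ be a random distribution with $\Pr[\|P-q\|_{\mathcal T}>r]\ge2\beta$. Take $\mathcal X=\mathbb N$, $q_x=q$ and $\mathcal T_x=\mathcal T$. Any auditor that certifies radius $r$ needs*
$$n\cdot\mathrm{KL}(\mathbb EP^k\,\|\,q^k)\ge\tfrac13\log(1/\alpha).$$

*Proof.* Let $X$ be uniform on $\{1,\dots,N\}$, and draw the $p_x$ as independent copies of $P$. As $N\to\infty$, with probability tending to one, more than a $\beta$ fraction of queries have gap above $r$. The model therefore passes with probability at most $\alpha+o(1)$.

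The $n$ sampled queries are also distinct with probability tending to one. Given distinct queries, the response tuples are independent draws from $\mathbb EP^k$. The auditor thus distinguishes $n$ such draws from $n$ draws of $q^k$ with total error at most $2\alpha+o(1)$. By (F5),
$$n\cdot\mathrm{KL}\ge\log\frac1{4\alpha}\ge\frac13\log\frac1\alpha.\qquad\square$$

**Proof of Proposition 2.3.** Let $m>d$ be a prime power, and let $q$ be uniform on $\mathcal Y=\mathbb F_m^2$. Let $\mathcal T$ consist of the graphs of polynomials of degree less than $d$. If $d+1$ points lie on a graph, any graph containing $d$ of them contains the last. So the VC dimension is at most $d$.

Choose $T$ uniformly, and let $P$ be uniform on $T$. Then $q(T)=1/m$. By interpolation, $\mathbb EP^k$ agrees with $q^k$ on tuples whose first coordinates are distinct. The other tuples have probability at most $k^2/m$ under $\mathbb EP^k$, and likelihood ratio at most $m^k$. Hence
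$$\mathrm{KL}(\mathbb EP^k\,\|\,q^k)\le\frac{k^3\log m}{m}.$$
Let $m\to\infty$ and apply Lemma A.4. $\square$

**Planted hyperplanes.** Let $m\ge2$ be a power of two, and let $q$ be uniform on $\mathcal Y=\mathbb F_m^d$.

The affine hyperplanes, together with $\varnothing$, have VC dimension at most $d$. Indeed, $d+1$ shattered points would lie in one hyperplane. One of them would then be in the affine hull of the others and could not be excluded on its own.

For a uniformly random hyperplane $H$ and $-1/(m-1)\le\tau\le1$, define
$$P_H(y)=q(y)\big[1+\tau(m\mathbf 1_H(y)-1)\big].$$
With $H'$ an independent copy of $H$, expanding the squared likelihood ratio gives
$$\chi^2(\mathbb EP_H^k\,\|\,q^k)=\mathbb E\big[1+\tau^2(m^2q(H\cap H')-1)\big]^k-1. \tag{9}$$
If $H\ne H'$, then $m^2q(H\cap H')\in\{0,1\}$, so the bracket lies in $[0,1]$. There are at least $m^d$ hyperplanes. It follows that
$$\chi^2(\mathbb EP_H^k\,\|\,q^k)\le m^{-d}e^{k\tau^2(m-1)}. \tag{10}$$
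Now let $P=P_H$ with probability $2\beta$, and $P=q$ otherwise. This multiplies the $\chi^2$-divergence by $4\beta^2$.

**Proof of the lower bound in Theorem 3.1.** Let $\mathcal T$ be the hyperplanes, and take $\tau=3r$. Then $P_H(H)-q(H)\ge\tau/2>r$, and $d/(k\tau^2)>2$.

For $d\ge2$, let $m$ be the largest power of two that is at most $d/(k\tau^2)$. Then (10) is at most $(e/m)^d\le(18ekr^2/d)^d$.

For $d=1$, take $m=2$. Then (9) equals
$$\tfrac12\big[(1+\tau^2)^k+(1-\tau^2)^k\big]-1\le\cosh(k\tau^2)-1\le(k\tau^2)^2.$$

In both cases, $\mathrm{KL}(\mathbb EP^k\|q^k)\le\beta^2(Ckr^2/d)^{\bar d}$, and Lemma A.4 gives the lower bound.

The same example proves the last claim of Theorem 4.1. Let $X$ index the outcome of $P$, let $\Phi$ be constant, and take $\hat p=q^k$. Then $\Gamma=0$ and $\mathcal E\le\beta^2(Ckr^2/d)^{\bar d}$, while the gap exceeds $r$ with probability $2\beta$. $\square$

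**Proof of Proposition 3.3.** Let $\mathcal T$ consist of $\mathcal Y$ and the complements of hyperplanes. Taking complements preserves VC dimension, so this is a key class.

Let $m$ be the largest power of two strictly below $1/r$, and take $\tau=-1/(m-1)$. Then $P_H$ is uniform on its answer key $\mathcal Y\setminus H$, and the model hallucinates with probability $1/m>r$. The distribution $q$ has answer key $\mathcal Y$.

Since $m\ge1/(2r)$ and $m-1\ge1/(4r)$, the bound (10) is at most $(2r)^de^{4kr}$. The proof of Lemma A.4 applies with the hallucination probability in place of the gap, which gives the result. $\square$

### A.8. Verifying the Cheat-Corrected Bound (Theorem 4.2)

Fix $x$ and omit it from the notation. Let $g=q\mathbf 1_G$ and $w=C_{\rm cheat}\mathbf 1_G\in[0,1]$. For a distribution $P$, define the measure $\pi(y)=w(y)P(y)$, which vanishes wherever $g$ does. Put
$$B(P)=\sum_{g(y)>0}\frac{(\pi(y)-g(y))^2}{g(y)},\qquad V(P)=\sum_{g(y)>0}\frac{\pi(y)^2}{g(y)}.$$

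Take an $\eta$-cover $\mathcal S$ from (F2), and apply Lemma A.3 with $t=d+1$. The choice $\eta=\varepsilon^{Cd^2}$ ensures
$$\eta\le\varepsilon,\qquad q^{d+1}(E)\le\varepsilon^{(d+1)^2}.$$
Define $\phi(y)=(\mathbf 1\{y\notin S\})_{S\in\mathcal S}$, $\Sigma=g[\phi\phi^\top]$ and $\psi(y)=w(y)\phi(y)-g[\phi]$. Our score is
$$f=\psi(y_1)^\top(\Sigma+\varepsilon I)^{-1}\psi(y_2)+2\varepsilon^{-d}\,\mathbf 1_E(y_{1:d+1})\prod_{j=1}^{d+1}w(y_j)+5\varepsilon.$$
It satisfies $|f|\le|\mathcal S|/\varepsilon+2\varepsilon^{-d}+5\varepsilon\le\varepsilon^{-Cd^3}$. With $a=(\pi-g)[\phi]$, its mean is
$$P^{d+1}f=a^\top(\Sigma+\varepsilon I)^{-1}a+2\varepsilon^{-d}\pi^{d+1}(E)+5\varepsilon. \tag{11}$$

*The mean bounds hallucination.* Suppose $P(T)=1$ with $T\in\mathcal T$. Let $S=S(T)$ and $z=\pi(T\triangle S)$, so that $\pi(S^c)\le z$.

For a positive definite matrix $D$ and any vector $v$, we have $a^\top D^{-1}a\ge2v^\top a-v^\top Dv$. Taking $v$ to be minus the coordinate vector of $S$ gives
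$$a^\top(\Sigma+\varepsilon I)^{-1}a\ge g(S^c)-2\pi(S^c)-\varepsilon\ge g(T^c)-2\eta-2z-\varepsilon.$$
Also,
$$z\le\varepsilon+\varepsilon^{-d}z^{d+1}\le\varepsilon+\varepsilon^{-d}\pi^{d+1}(E).$$
Substituting into (11) shows that $P^{d+1}f\ge g(T^c)$. Averaging over queries gives $\mathbb Ef\ge h$.

*Under calibration, the mean is nearly $\hat h$ or smaller.* Let $\Xi$ be the matrix with columns $\sqrt{g(y)}\,\phi(y)$ for $g(y)>0$. Then $\Sigma=\Xi\Xi^\top$, and $a=\Xi v$ for a vector with $\|v\|^2=B(P)$. Since $\Xi^\top(\Xi\Xi^\top+\varepsilon I)^{-1}\Xi\preceq I$, the first term of (11) is at most $B(P)$.

By Cauchy–Schwarz,
$$\pi^{d+1}(E)^2\le V(P)^{d+1}q^{d+1}(E).$$
Since $\pi^{d+1}(E)\le1$ and $d+1\ge2$, it follows that $\pi^{d+1}(E)\le V(P)\varepsilon^{d+1}$. Therefore
$$P^{d+1}f\le B(P)+2\varepsilon V(P)+5\varepsilon.$$

Now suppose $\hat p$ is calibrated, and condition on its output. For $g(y)>0$,
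$$\mathbb Ep_X(y)=q(y),\qquad \mathbb Ep_X(y)^2=q(y)^2/C_{\rm cheat}(y).$$
Hence $\mathbb EV=g[C_{\rm cheat}]\le1$ and $\mathbb EB=g[1-C_{\rm cheat}]$. Averaging over model outputs gives $\mathbb Ef\le\hat h+7\varepsilon$.

*The statistic.* Let $U$ be the sample mean of the scores plus $\varepsilon$. By Hoeffding's inequality, $n\ge\varepsilon^{-Cd^3}\log(1/\alpha)$ ensures
$$\mathbb Ef\le U\le\mathbb Ef+2\varepsilon$$
with probability at least $1-\alpha$. Replacing $\varepsilon$ by $\varepsilon/9$ completes the proof. $\square$
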